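# A larger ball of convergence of secant-like methods for non-differentiable operators, optimal for regular concave majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We enlarge the ball of convergence obtained by Argyros and Ren for a uniparametric family of secant-like methods in Banach spaces, under weaker conditions on the divided differences. For a class of concave majorants, and for every value of the parameter, the new radius is the largest possible when the domain is only required to contain the ball. For affine majorants satisfying explicit inequalities, and parameters above an explicit threshold, it is also the largest possible under the original conditions. Two examples illustrate the results.

*2010 Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Non-differentiable operator equation, secant-like method, ball of convergence, ω-condition, optimal radius.

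## 1. Introduction

Let $X,Y$ be Banach spaces, $\Omega\subseteq X$ an open convex set, and $F:\Omega\to Y$ an operator that need not be differentiable. We wish to approximate a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

For distinct $y,x\in\Omega$, fix a divided difference, that is, a bounded linear operator $[y,x;F]$ with $[y,x;F](y-x)=F(y)-F(x)$. The secant-like methods of Hernández and Rubio [7] start from distinct $x_{-1},x_0\in\Omega$ and, for a fixed $\lambda\in[0,1)$, compute

$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n),\qquad n\ge0. \tag{1.2}$$

The iteration stops if it reaches $x^\star$. The value $\lambda=0$ gives the Secant method, and Newton's method is the formal limit as $\lambda\to1$.

A local analysis seeks an open ball $B(x^\star,\rho)$ from which convergence is guaranteed. For Newton's method, the optimal radius is known under a Lipschitz condition [11] and under majorant conditions [6, 12]. Radii for the Secant method with Hölder continuous divided differences are given in [3, 10]. Hernández and Rubio [8] treated (1.2) for non-differentiable $F$ by introducing an auxiliary point. Argyros and Ren [4] improved their result under the following conditions, where $\omega_0$ and $\overline\omega$ are continuous and non-decreasing:

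**(C1)** $F(x^\star)=0$, and $M=[x^\star,\widehat x;F]$ is invertible for some $\widehat x\in\Omega$ with $\|\widehat x-x^\star\|=\delta>0$;

**(C2)** $\|M^{-1}([x,y;F]-M)\|\le\omega_0(\|x-x^\star\|,\|y-\widehat x\|)$ on $\Omega$;

**(C3)** $\|M^{-1}([x,y;F]-[u,z;F])\|\le\overline\omega(\|x-u\|,\|y-z\|)$ on $\Omega\cap B(x^\star,r_0)$, where $r_0=\sup\{t\ge0:\omega_0(t,\delta+t)<1\}\in(0,\infty)$.

Their Theorem 2.2 gives convergence from $B(x^\star,\overline R)$, provided that this ball lies in $\Omega$, where $\overline R$ is the smallest positive root of

$$\overline\omega(2(1-\lambda)t,t)+\omega_0(t,\delta+t)=1. \tag{1.3}$$

Later work includes variants of (1.2) with symmetric divided differences [9]. We are not aware of a determination of the optimal radius for (1.2) in the non-differentiable setting.

One improvement of (1.3) requires no new idea. Comparing $[y_n,x_n;F]$ with $[x^\star,x_n;F]$, as is customary for the Secant method (cf. [2, 3, 10]), leads to

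$$\overline\omega(t,0)+\omega_0(t,\delta+t)=1. \tag{1.4}$$

In the differentiable case, with Lipschitz constant $\ell$ and center-Lipschitz constant $\ell_0$ for the divided differences, this argument gives the radius $1/(2\ell_0+\ell)$. That is the counterpart of Argyros's radius for Newton's method [1, 2]. We therefore take (1.4), as well as (1.3), as the result to be improved.

Both equations use the centered condition only to bound an inverse. We also use it to bound the interpolation error, by inserting a movable node in the triangle with vertices $x^\star,x_{n-1},x_n$. Optimizing this node gives a radius $R_\lambda$ with the following properties.

1. It is valid under conditions weaker than (C1)–(C3), and it can exceed the roots of (1.3) and (1.4) by an arbitrarily large factor.
2. It is optimal under the weaker conditions, for every $\lambda$, when the majorants are regular in the sense of Section 3.
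3. It is optimal under (C1)–(C3) themselves for the affine majorants and the values of $\lambda$ specified in Theorem 3.2. These include the majorants of [4, Example 3.1] with any $\lambda\ge0.006$.

Here *optimal* means that the convergence theorem is false for every larger radius. As in [4], the domain is only assumed to contain the ball, so an iterate that leaves $\Omega$ counts as a failure. For certain affine majorants with equal slopes we also construct, under the weaker conditions, a periodic orbit on the critical sphere with $\Omega=X$.

Section 2 proves the convergence theorem, Section 3 treats optimality, and Section 4 contains the examples.

## 2. Improved local convergence analysis of method (1.2)

Let $w:\mathbb R_+^2\to\mathbb R_+$ and $v:\mathbb R_+\to\mathbb R_+$ be continuous and non-decreasing in each argument. On a ball $B(x^\star,\rho)\subseteq\Omega$ we suppose:

**(H1)** $F(x^\star)=0$, and $M:X\to Y$ is an invertible bounded linear operator;

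**(H2)** $\|M^{-1}([y,x;F]-M)\|\le w(\|y-x^\star\|,\|x-x^\star\|)$ for $y\ne x$;

**(H3)** $\|M^{-1}([y,x;F]-[z,x;F])(x-x^\star)\|\le v(\|y-z\|)\,\|x-x^\star\|$ for $y,z\ne x$.

Condition (H3) varies only one node. Like the affine covariant conditions of Deuflhard [5], it involves only one direction.

Write $t_+=\max\{t,0\}$. For $r\ge0$ and $0\le\tau\le\sigma\le1$, define

$$\begin{aligned}\Phi_r(\tau,\sigma)={}&\tau\,w(r,r)+(1-\tau)\,v\big((1-\sigma+2(\tau-\lambda)_+)r\big)\\&+(\sigma-\tau)\,w(\sigma r,r)+\sigma\,w(\sigma r,0),\end{aligned}$$

and set

$$\varphi_\lambda(r)=\min_{0\le\tau\le\sigma\le1}\Phi_r(\tau,\sigma),\qquad R_\lambda=\sup\{r\ge0:\varphi_\lambda(r)+w(r,r)<1\}, \tag{2.1}$$

with $\sup\emptyset=0$. The function $\varphi_\lambda$ is continuous and non-decreasing. The choices $(\tau,\sigma)=(0,0)$ and $(1,1)$ give

$$\varphi_\lambda(r)\le\min\{v(r),\ w(r,r)+w(r,0)\}. \tag{2.2}$$

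**Lemma 2.1.** *Suppose that (H1)–(H3) hold on $B(x^\star,\rho)$. Let $u\neq x$ lie within distance $r<\rho$ of $x^\star$, and let $y=\lambda x+(1-\lambda)u$. Then $E=M^{-1}\big([y,x;F](x-x^\star)-F(x)\big)$ satisfies*

$$\|E\|\le\min\{r\varphi_\lambda(r),\ v(\|y-x^\star\|)\|x-x^\star\|\}.$$

*Proof.* After translating and replacing $F$ by $M^{-1}F$, we have $x^\star=0$ and $M=I$. If $x=0$, then $E=0$, so assume $x\ne0$. Put $T=I-F$ and $D(z,x)=I-[z,x;F]$. Then

$$E=T(x)-D(y,x)x=(D(0,x)-D(y,x))x,$$

and (H3) gives the second bound.

For any $z\ne x$ in the ball we have $T(x)=T(z)+D(z,x)(x-z)$. Hence, for every $\tau$,

$$E=-\tau D(y,x)x+(1-\tau)\big(D(z,x)-D(y,x)\big)x-D(z,x)(z-\tau x)+T(z). \tag{2.3}$$

Given $0\le\tau\le\sigma\le1$ with $\tau<1$, choose $z=\tau x+(\sigma-\tau)u_\tau$, where

$$u_\tau=\frac{(\lambda-\tau)x+(1-\lambda)u}{1-\tau}\quad(\tau\le\lambda),\qquad u_\tau=u\quad(\tau>\lambda).$$

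Since $\|u_\tau\|\le r$, we have $\|z\|\le\sigma r$ and $\|z-\tau x\|\le(\sigma-\tau)r$. The vector $y-z$ equals $(1-\sigma)u_\tau$ if $\tau\le\lambda$, and $(\lambda-\tau)x+(1-\sigma+\tau-\lambda)u$ otherwise. Thus

$$\|y-z\|\le(1-\sigma+2(\tau-\lambda)_+)r.$$

Also $\|T(z)\|\le\sigma r\,w(\sigma r,0)$, because $T(0)=0$ and $T(z)=D(z,0)z$ for $z\ne0$. Applying (H2) and (H3) to (2.3), we obtain $\|E\|\le r\Phi_r(\tau,\sigma)$ whenever $z\ne x$.

For fixed $\tau<1$, the point $z$ is affine in $\sigma$ and differs from $x$ at $\sigma=\tau$. So at most one value of $\sigma$ is excluded. By continuity of $\Phi_r$, the estimate holds for all $0\le\tau\le\sigma\le1$. □

**Theorem 2.2.** *Let $\lambda\in[0,1)$ and $0<\rho\le R_\lambda$. Suppose that $B(x^\star,\rho)\subseteq\Omega$ and that (H1)–(H3) hold on this ball. Then $x^\star$ is the only solution of (1.1) in the ball. For all distinct $x_{-1},x_0\in B(x^\star,\rho)$, method (1.2) is well defined, remains in the ball, and reaches or converges to $x^\star$.*

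*More precisely, let $t_n=\max\{\|x_n-x^\star\|,\|x_{n-1}-x^\star\|\}$ and $q=\varphi_\lambda(t_0)/(1-w(t_0,t_0))$. Then $q<1$,*

$$\|x_{n+1}-x^\star\|\le\frac{\min\{t_n\varphi_\lambda(t_n),\ v(\|y_n-x^\star\|)\|x_n-x^\star\|\}}{1-w(\|y_n-x^\star\|,\|x_n-x^\star\|)}\le q\,t_n, \tag{2.4}$$

*and $\|x_n-x^\star\|\le q^{\lceil n/2\rceil}t_0$ for $n\ge1$.*

*Proof.* For $r<R_\lambda$ we have $\varphi_\lambda(r)+w(r,r)<1$. In particular, $q<1$. By (H2) and the Banach lemma, $[y,x;F]$ is invertible for distinct $y,x$ in the ball, and

$$\|[y,x;F]^{-1}M\|\le\frac1{1-w(\|y-x^\star\|,\|x-x^\star\|)}. \tag{2.5}$$

Consequently $F(x)=[x^\star,x;F](x-x^\star)\ne0$ for every $x\ne x^\star$ in the ball.

Suppose that $t_n\le t_0$ and $x_n\notin\{x_{n-1},x^\star\}$. Then $y_n\ne x_n$, so $x_{n+1}$ is defined. It differs from $x_n$ because $F(x_n)\ne0$. Moreover,

$$[y_n,x_n;F](x_{n+1}-x^\star)=[y_n,x_n;F](x_n-x^\star)-F(x_n). \tag{2.6}$$

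Lemma 2.1 and (2.5) now give (2.4). Hence $t_{n+1}\le t_n$, and the induction continues. Two consecutive steps give $t_{n+2}\le qt_n$, which yields the last assertion. □

**Remark 2.3.** (a) Conditions (C1)–(C3) imply (H1)–(H3), with

$$w(s,t)=\omega_0(s,\delta+t),\qquad v(t)=\overline\omega(t,0), \tag{2.7}$$

on every ball $B(x^\star,\rho)\subseteq\Omega$ with $\rho\le r_0$. Since $R_\lambda\le r_0$, Theorem 2.2 applies in the setting of [4]. Equation (1.4) corresponds to the single choice $\tau=\sigma=0$ in (2.1). If $\overline\omega$ is symmetric, then (2.2) gives $R_\lambda\ge\overline R$. The inequality is strict if $\overline\omega$ is also strictly increasing in each argument.

(b) In the notation of Lemma 2.1, we have $E=(D(y,0)-D(y,x))y$ if $y\ne0$, and $E=0$ if $y=0$. Under (C3), we may therefore replace $\varphi_\lambda(r)$ by $\min\{\varphi_\lambda(r),\overline\omega(0,r)\}$ in the definition of $R_\lambda$ and in Theorem 2.2. The resulting radius is at least $\overline R$ without any symmetry assumption.

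(c) By (2.2), $R_\lambda>0$ whenever $w(0,0)+\min\{v(0),2w(0,0)\}<1$. If $w(0,0)<1/3$, then $R_\lambda$ has a positive lower bound independent of $v$. In contrast, the roots of (1.3) and (1.4) tend to zero as the slope of an affine $\overline\omega$ grows.

For affine majorants the minimization is elementary.

**Proposition 2.4.** *Let $w(s,t)=b+\ell_0(s+t)$ and $v(t)=a+\ell t$, where $a,b\ge0$ and $0<\ell_0\le\ell$. Then*

$$\varphi_\lambda(r)=\min\Big\{2b+3\ell_0r,\ \min_{0\le\sigma\le1}\Phi_r(\min\{\sigma,\lambda\},\sigma)\Big\}. \tag{2.8}$$

*In particular, if $a=b=0$, then*

$$\frac1{R_\lambda}=\begin{cases}2\ell_0+\ell-\dfrac{(\ell-\ell_0)^2}{8\ell_0},&\lambda=0,\ \ell\le5\ell_0,\\[2mm]5\ell_0,&\lambda=0,\ \ell\ge5\ell_0,\\[1mm]2\ell_0+\ell-\dfrac{(\ell-\ell_0)^2}{\ell+\ell_0},&\lambda\ge\dfrac{\ell-\ell_0}{\ell+\ell_0}.\end{cases}$$

*Proof.* As a function of $\tau$, $\Phi_r$ has slope $-a-(\ell-\ell_0)(1-\sigma)r\le0$ on $[0,\min\{\sigma,\lambda\}]$, and it is concave on $[\lambda,\sigma]$ when $\sigma>\lambda$. Also, $\Phi_r(\sigma,\sigma)$ is concave for $\sigma\in[\lambda,1]$, and $\Phi_r(1,1)=2b+3\ell_0r$. This proves (2.8).

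For $a=b=0$ and $r>0$, the quotient $\Phi_r(\min\{\sigma,\lambda\},\sigma)/r$ equals

$$\begin{cases}\ell(1-\sigma)^2+\ell_0(2\sigma+\sigma^2),&\sigma\le\lambda,\\ \ell(1-\lambda)(1-\sigma)+\ell_0\big(\lambda+(1-\lambda)\sigma+2\sigma^2\big),&\sigma\ge\lambda.\end{cases}$$

Its value at $\sigma=1$ is $3\ell_0$. If $\lambda=0$, its minimum is at $\sigma=\min\{1,(\ell-\ell_0)/(4\ell_0)\}$. In the third case, its minimum is at $\sigma=(\ell-\ell_0)/(\ell+\ell_0)$. Substitution gives the formulas. □

Thus, even for the Secant method in the differentiable case, the radius $1/(2\ell_0+\ell)$ is strictly enlarged whenever $\ell_0<\ell$.

## 3. Optimality of the ball of convergence

We call the pair $(w,v)$ *regular* if the following hold:

**(R1)** $w$ is concave, $w(t,t)$ is strictly increasing, and $2w(s,t)\ge w(s,s)+w(t,t)$;

**(R2)** there are continuous, concave, non-decreasing $k_0,k:\mathbb R_+\to\mathbb R_+$ such that $k_0(t)-k_0(0)\le k(t)$ and

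$$tv(t)=\int_0^tk,\qquad tw(t,0)=\int_0^tk_0,\qquad w(s,t)\ge\int_0^1k_0(\theta s+(1-\theta)t)\,d\theta.$$

For example, the Hölder-type majorants

$$w(s,t)=b+\ell_0(s^\alpha+t^\alpha),\qquad v(t)=a+\ell t^\alpha$$

are regular for $a,b\ge0$, $0<\ell_0\le\ell$ and $0<\alpha\le1$. One takes $k_0(t)=b+(1+\alpha)\ell_0t^\alpha$ and $k(t)=a+(1+\alpha)\ell t^\alpha$.

In this section $\mathbb R^N$ carries the $\ell^1$-norm and the standard basis $e_1,\dots,e_N$. The operator $h\mapsto\langle\beta,h\rangle e_3$ then has norm $\max_i|\beta_i|$. For $g\in C^1(\mathbb R)$ we write

$$g[s,t]=\int_0^1g'(\theta s+(1-\theta)t)\,d\theta.$$

**Theorem 3.1.** *Let $(w,v)$ be regular, $\lambda\in[0,1)$ and $R_\lambda<\rho<\infty$. There is an operator $F:\Omega=B(0,\rho)\subset\mathbb R^3\to\mathbb R^3$ with divided differences satisfying (H1)–(H3), for $x^\star=0$ and $M=I$, with the following property. For some distinct $x_{-1},x_0\in\Omega$, either $[y_0,x_0;F]$ is singular or $x_1\notin\Omega$.*

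*Proof.* Fix $0<r<\rho$, to be taken close to $\rho$, and put $\varepsilon=\rho/r-1$. We multiply all arguments of $w,v,k_0,k$ by $r$ and work in $B(0,1+\varepsilon)$. This preserves regularity, and replacing $F(z)$ by $rF(z/r)$ restores the original scale. In the new scale, write $W=w(1,1)>0$, $\Phi=\Phi_1$ and $\varphi=\varphi_\lambda(1)$. By (R2), $v$ is concave, hence subadditive.

*Step 1: a scalar function.* Put $A=\max\{-W,\ k_0(0)-k(1)\}$, so that $-W\le A\le k_0(0)\le W$. For $c\ge A$, define $g$ by

$$g(0)=0,\qquad g'(t)=\min\{k_0(\bar t),\ c+k(1-\bar t)\},$$

where $\bar t$ is the point of $[0,1]$ nearest to $t$.

If $A>-W$, the choice $c=A$ gives $g(1)-A=v(1)\ge\varphi$. If $A=-W$, a large $c$ gives $g(1)-A=w(1,0)+W\ge\varphi$. Fix the smallest $c\ge A$ for which $g(1)-A\ge\varphi$. By continuity,

$$\text{either }c=A,\qquad\text{or }A=-W\text{ and }g(1)-A=\varphi. \tag{3.1}$$

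By (R2), $|g'(s)-g'(t)|\le k(|s-t|)$. Hence

$$|g[s,t]-g[s',t]|\le v(|s-s'|). \tag{3.2}$$

On $[0,1]$ the function $g'$ is concave, with $g'(0)=k_0(0)\ge0$ and $g'(1)\ge A\ge-W$. Thus $-W|t|\le g'(t)\le k_0(|t|)$ for all real $t$, and

$$-\tfrac12W(|s|+|t|)\le g[s,t]\le w(|s|,|t|).$$

Since $w(t,t)\ge W\min\{t,1\}$ for $t\ge0$, condition (R1) yields

$$|g[s,t]|\le\max\{1,|s|,|t|\}\,w(|s|,|t|). \tag{3.3}$$

*Step 2: the main inequality.* For real $\tau,s$, put

$$G(s)=g[s,1],\qquad d(\tau,s)=\big(1-s+2(\tau-\lambda)_+\big)_+,\qquad P(\tau,s)=G(s)-A-v(d(\tau,s)).$$

We claim that, for $0\le\tau\le s\le1$,

$$(1-\tau)P(\tau,s)\le Q(\tau,s):=(s-\tau)\big(G(s)+w(s,1)\big). \tag{3.4}$$

Both factors of $Q$ are non-negative by (3.3). If $c=A$, then $G(s)\le A+v(1-s)$, so $P\le0$ and the claim holds.

Otherwise, (3.1) and $(1-s)G(s)=g(1)-g(s)$ give

$$Q(\tau,s)-(1-\tau)P(\tau,s)=\Phi(\tau,s)-\varphi+g(s)-sw(s,0).$$

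Let $m$ be the largest point of $[0,1]$ with $k_0(m)\le c+k(1-m)$. For $0\le s\le m$ we have $g(s)=sw(s,0)$, so (3.4) follows from $\Phi\ge\varphi$.

Now let $m<1$ and $s\in[m,1]$. Then $G(s)=c+v(1-s)$, and

$$P(\tau,s)=c-A-\big[v(1-s+2(\tau-\lambda)_+)-v(1-s)\big].$$

This is at most $c-A$. It is non-increasing in $\tau$ and, by concavity of $v$, in $s$. If $\tau\ge m$, then $P(\tau,s)\le P(m,m)\le0$, by (3.4) at $(m,m)$. If $\tau<m$, then

$$(1-\tau)P(\tau,s)\le(1-\tau)P(\tau,m)\le Q(\tau,m)$$

and

$$(1-\tau)P(\tau,s)\le(1-\tau)(c-A)\le Q(\tau,1).$$

On $[m,1]$, $Q(\tau,\cdot)$ is a product of two non-negative concave functions. Its square root is therefore concave, and its minimum is attained at an endpoint. This proves (3.4).

We next show that

$$P(\tau,s)\le0\qquad\text{if }\tau\ge s\text{ or }s\le0. \tag{3.5}$$

The function $P$ is non-increasing in $\tau$, and independent of $\tau$ for $\tau\le0$. So it suffices to prove $P(s,s)\le0$ for all real $s$. For $s\in[0,1]$ this follows from (3.4) and continuity. For $s>1$ we have $G(s)=G(1)$, so $P(s,s)\le P(1,1)\le0$. For $s<0$, the inequalities $P(0,0)\le0$ and $k_0(0)\le A+k(1)$ give

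$$(1-s)G(s)=G(0)-sk_0(0)\le A+v(1)+\int_s^0\big(A+k(1-t)\big)dt=(1-s)\big(A+v(1-s)\big),$$

as required.

*Step 3: the operator.* For $z=(\xi,\tau,\zeta)$, write $s=s(z)=\xi+\tau$ and $p=P(\tau,s)_+$. By (3.5), $p>0$ implies $\xi>0$ and $s>0$. Set

$$\eta=v(2-2\lambda)-v\big((2-2\lambda-\varepsilon)_+\big),\qquad\gamma=(1+\varepsilon+\eta/W)^{-1}.$$

Take $x_{-1}=e_1$ and $x_0=e_2$, so that $y_0=(1-\lambda,\lambda,0)$. Define

$$F(z)=z-\gamma g(s(z))e_3,\qquad[z,u;F]h=h-\langle\beta(z,u),h\rangle e_3,$$

where

$$\beta(z,u)=\begin{cases}\gamma\,g[s(z),s(u)]\,(1,1,0),&u\ne x_0,\\[1mm]\gamma\,\big(G(s)-p(1-\tau)/\xi,\ G(s)-p,\ 0\big),&u=x_0,\ z\ne y_0,\\[1mm](\gamma A,\ \gamma A,\ \min\{W,1\}),&u=x_0,\ z=y_0.\end{cases}$$

The term $p(1-\tau)/\xi$ is read as zero when $p=0$. In each case $\langle\beta(z,u),z-u\rangle=\gamma\big(g(s(z))-g(s(u))\big)$, so these are divided differences of $F$.

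*Step 4: condition (H2).* In the first case, and in the second with $p=0$, (H2) follows from (3.3). In the third it follows from $|A|\le W$. It remains to bound the entries $G(s)-p(1-\tau)/\xi$ and $G(s)-p$ when $p>0$.

Suppose that $s\le1$. Then

$$p\le p(1-\tau)/\xi\le G(s)+w(s,1).$$

For $\tau\ge0$ the last inequality is (3.4). For $\tau<0$ it follows from (3.4) at $(0,s)$, because $P(\tau,s)=P(0,s)$ and $(1-\tau)/\xi\le1/s$. Both entries thus lie in $[-w(s,1),G(s)]$, and have modulus at most $w(\|z\|,1)$.

Suppose that $s>1$. Then $w(\|z\|,1)\ge W$, $G(s)=G(1)\le W$ and $p\le G(1)-A$. If $\tau\le1$, then $0\le(1-\tau)/\xi<1$, so both entries lie in $[A,W]$. If $\tau>1$, then $\xi<\varepsilon$, and $P(1,1)\le0$ gives

$$0<p\le v(2-2\lambda)-v(d(\tau,s)),\qquad d(\tau,s)=\big(2-2\lambda+(\tau-1)-\xi\big)_+.$$

Hence $\tau-1<\xi$ and $p\le\eta$, so both entries lie in $[A,W+\eta]$. Since $\gamma(W+\eta)\le W$, (H2) holds.

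*Step 5: condition (H3).* If the second node is not $x_0$, (H3) follows from (3.2). If it is $x_0=e_2$, only the second entry of $\beta$ matters. For $z\ne y_0$ this entry is

$$\gamma\min\{G(s),\ A+v(d)\},\qquad d=\max\{0,\ 1-\xi-\tau,\ 1-2\lambda+\tau-\xi\}.$$

Here $d$ is $1$-Lipschitz in $z$. By (3.2) and subadditivity of $v$, the values of this entry at $z,z'\ne y_0$ differ by at most $v(\|z-z'\|)$.

At $y_0$ we have $d=0$ and $G(1)\ge A$. So the minimum above differs from $A$ by at most $v(\|z-y_0\|)$, which covers the remaining pairs.

*Step 6: the first iterate.* If $W\ge1$, then $[y_0,x_0;F]e_3=0$. If $W<1$, then (2.6) gives

$$x_1=\frac{\gamma(g(1)-A)}{1-W}\,e_3.$$

In the original scale, this implies

$$\|x_1\|\ge\frac{\gamma\,r\varphi_\lambda(r)}{1-w(r,r)}.$$

Since $\rho>R_\lambda$ and $w(t,t)$ is strictly increasing, we have $\varphi_\lambda(\rho)>1-w(\rho,\rho)$. Also, $\gamma\to1$ as $r\to\rho$, by continuity of the original majorants. For $r$ close to $\rho$ we thus have $\gamma r\varphi_\lambda(r)>\rho(1-w(r,r))$, so $\|x_1\|>\rho$ whenever $x_1$ is defined. □

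The divided differences just constructed need not satisfy (C3). The next result concerns the original conditions.

**Theorem 3.2.** *Let $\omega_0(s,t)=a_0+\ell_0(s+t)$ and $\overline\omega(s,t)=a+\ell(s+t)$, with $0\le a_0\le a$ and $0<\ell_0\le\ell$. Let $\delta>0$ and $b=a_0+\ell_0\delta$. Suppose that $b+\min\{a,2b\}<1$, and that $a\ge2\ell_0\delta$ or $\ell=\ell_0$. Put*

$$\psi(r)=\int_0^1\min\{2b+2\ell_0r(1+\theta),\ a+2\ell r(1-\theta)\}\,d\theta.$$

*Let $R^\star$ be the positive root of $\psi(r)+b+2\ell_0r=1$, and let*

$$\lambda_0=\frac{a-2b+2(\ell-\ell_0)R^\star}{2(\ell+\ell_0)R^\star}.$$

*(i) For every $\lambda\in[0,1)$ and every finite $\rho>R^\star$, there is an operator with divided differences satisfying (C1)–(C3) on an open convex set $\Omega\subset\mathbb R^4$ containing $B(x^\star,\rho)$, such that $x_1\notin\Omega$ for some distinct $x_{-1},x_0\in B(x^\star,\rho)$.*

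*(ii) If $\lambda\ge\lambda_0$, or if $\lambda_0\ge1$, then the radius given by (2.1) and (2.7) is $R_\lambda=R^\star$. It is therefore optimal under (C1)–(C3).*

*Proof.* (i) Here $r_0=(1-b)/(2\ell_0)$. The continuous function $r\psi(r)/(1-b-2\ell_0r)$ exceeds $r$ on $(R^\star,r_0)$ and tends to infinity as $r\to r_0$. We can thus choose $0<r<\min\{\rho,r_0\}$ at which it exceeds $\rho$.

Put $W=b+2\ell_0r<1$ and $A=\max\{-W,\ b-a-2\ell r\}$. Define

$$g(0)=0,\qquad g'(t)=\min\{b+2\ell_0\bar t,\ A+a+2\ell(r-\bar t)\},$$

where $\bar t$ is the point of $[0,r]$ nearest to $t$. Then $g'$ is $2\ell$-Lipschitz, $g'(0)=b$, and $0\le g'(r)-A\le a$.

We also have $g(r)-Ar=r\psi(r)$. This is immediate if $A=-W$. If $A>-W$, both sides equal $ar+\ell r^2$.

The second term of the minimum defining $g'$ is at least $a-b-2\ell_0\bar t$, and also at least $b-2\ell\bar t$. Using the first bound if $a\ge2\ell_0\delta$, and the second if $\ell=\ell_0$, we get

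$$|g'(t)-\ell_0\delta|\le a_0+2\ell_0|t|. \tag{3.6}$$

Let $\Omega=\{z\in\mathbb R^4:|z_3|<\rho\}$, $x^\star=0$, $\widehat x=\delta e_4$, $x_{-1}=re_1$ and $x_0=re_2$. Writing $s=z_1+z_2$ and $t=u_1+u_2$, define

$$F(z)=z-\big(g(s)+bz_3+2\ell_0sz_3-\ell_0z_4(s+z_3)\big)e_3.$$

Direct expansion shows that $[z,u;F]h=h-\langle\beta,h\rangle e_3$ is a divided difference when

$$\beta_1=\beta_2=g[s,t]+\ell_0(z_3+u_3-u_4),\qquad\beta_3=b+\ell_0(s+t-u_4),\qquad\beta_4=-\ell_0(s+z_3).$$

Each $\beta_i$ is $\ell$-Lipschitz in $z$ and in $u$. By (3.6) and $b=a_0+\ell_0\delta$,

$$|\beta_i|\le a_0+\ell_0(\|z\|+\|u-\widehat x\|).$$

We now change $\beta$ at two pairs. At $(0,\widehat x)$ we replace its value $(a_0,a_0,a_0,0)$ by $0$. At $(y_0,x_0)$ we replace $\beta_1=\beta_2=g'(r)$ by $A$. Neither change affects $\langle\beta,z-u\rangle$.

Now (C1) holds with $M=I$. Condition (C2) still holds, since $|A|\le W=\omega_0(\|y_0\|,\|x_0-\widehat x\|)$. Every entry has been lowered by an amount in $[0,a]$, so (C3) holds on all of $\Omega$. Finally, (2.6) gives

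$$x_1=\frac{r\psi(r)}{1-W}\,e_3\notin\Omega.$$

(ii) If $\tau\le\lambda$ or $\tau=1$, then

$$\Phi_r(\tau,\tau)=\int_0^\tau\big(2b+2\ell_0r(1+\theta)\big)d\theta+\int_\tau^1\big(a+2\ell r(1-\theta)\big)d\theta.$$

For $r=R^\star$ the two integrands cross at $\theta=\lambda_0$. Taking for $\tau$ the point of $[0,1]$ nearest to $\lambda_0$, we obtain $\varphi_\lambda(R^\star)\le\psi(R^\star)$. As $\varphi_\lambda(r)+w(r,r)$ is strictly increasing, $R_\lambda\ge R^\star$. The reverse inequality follows from (i) and Theorem 2.2. □

In the following case, enlarging the domain does not permit a larger radius under (H1)–(H3).

**Proposition 3.3.** *Let $w(s,t)=b+\ell(s+t)$ and $v(t)=a+\ell t$, with $\ell>0$, $0\le a\le b$ and $a+b<1$. For every $\lambda\in[0,1)$,*

$$R_\lambda=R:=\frac{1-a-b}{3\ell}.$$

*Moreover, there is an operator with divided differences satisfying (H1)–(H3) on all of $\mathbb R^3$ for which (1.2) has an orbit of period three on the sphere $\|x-x^\star\|=R$.*

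*Proof.* Read indices modulo $3$. Let $x^\star=0$, $M=I$, $x_n=Re_n$, and

$$F(z)=z+\ell\sum_iz_i^2e_{i+1}.$$

We define $[z,u;F]=I+N(z,u)$ as follows. Start from $N(z,u)e_i=\ell(z_i+u_i)e_{i+1}$. If $u=x_n$, add the operator

$$h\mapsto\ell\big((R-z_n)h_{n-1}+z_{n-1}h_n\big)e_{n+1}.$$

If in addition $z=y_n=\lambda x_n+(1-\lambda)x_{n-1}$, add also

$$h\mapsto\big(a(h_{n-1}+h_n)-(b+2\ell R)h_{n+1}\big)e_{n+1}.$$

Both additions annihilate $z-u$, so we obtain divided differences.

When $u$ is none of the $x_n$, conditions (H2) and (H3) are immediate. For $u=x_n$, before the second addition, the columns $n-1$, $n$, $n+1$ of $N$ are

$$\ell z_{n-1}e_n+\ell(R-z_n)e_{n+1},\qquad\ell(R+z_n+z_{n-1})e_{n+1},\qquad\ell z_{n+1}e_{n+2}.$$

Each has norm at most $\ell(\|z\|+R)$. At $z=y_n$, after the second addition, their norms are at most $a+2\ell R$, $a+2\ell R$ and $b+2\ell R$. This proves (H2), and the formula for column $n$ gives (H3).

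Since $1-b-2\ell R=a+\ell R>0$, the operator $[y_n,x_n;F]$ is invertible, and

$$[y_n,x_n;F]x_n-F(x_n)=R(a+\ell R)e_{n+1}=[y_n,x_n;F]x_{n+1}.$$

Thus $(x_n)$ is an orbit of (1.2). Theorem 2.2 now gives $R_\lambda\le R$, while (2.2) gives $R_\lambda\ge R$. □

**Remark 3.4.** If $\lambda<\lambda_0<1$ in Theorem 3.2, our results only place the optimal radius under (C1)–(C3) in $[R_\lambda,R^\star]$. Under (H1)–(H3) it equals $R_\lambda$, by Theorem 3.1. All optimality statements concern the whole class of operators and divided differences with given majorants. An individual equation may have a larger ball of convergence.

## 4. Numerical examples

**Example 4.1.** Consider, on $\Omega=(-1,1)^3$ with the maximum norm,

$$F(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3+\tfrac1{10}|x_3|\Big)^T,$$

with $x^\star=0$ and $\widehat x=(0,0,0.01)$. It is shown in [4, Example 3.1] that the componentwise divided differences satisfy (C1)–(C3) with the affine majorants given by

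$$a_0=a=\tfrac2{11},\qquad\ell_0=\tfrac{e-1}2,\qquad\ell=\tfrac e2,\qquad\delta=0.01.$$

Theorem 3.2 applies, with $R^\star\approx0.203997$ and $\lambda_0\approx0.0055$. Hence $R_\lambda=R^\star$ is optimal for these majorants whenever $\lambda\ge0.006$. For every $\lambda$, the root of (1.4) and Theorem 3.2(i) give $0.203992<R_\lambda<0.203998$.

Table 1. The radius $\overline R$ of [4] and the radius $R_\lambda$.

| $\lambda$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 0.99 |
|---|---|---|---|---|---|---|
| $\overline R$ | 0.1083 | 0.1195 | 0.1333 | 0.1507 | 0.1734 | 0.2022 |
| $R_\lambda$ | 0.2040 | 0.2040 | 0.2040 | 0.2040 | 0.2040 | 0.2040 |

The strong dependence of $\overline R$ on $\lambda$ thus comes from the estimate behind (1.3). Here (1.4) is already close to optimal. The next example shows that this is not always so.

**Example 4.2.** Let $X=Y=\Omega=\mathbb R$, $x^\star=0$, $M=1$, and

$$F(x)=x+\frac{|x|}{20}+\int_0^x2t\sin\big(\sqrt{15}\,\ln|t|\big)\,dt.$$

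The integrand, extended by zero at $t=0$, is bounded in modulus by $2|t|$. Its best Lipschitz constant is $8$ on every neighborhood of $0$. Hence (H1)–(H3) hold with

$$w(s,t)=\tfrac1{20}+s+t,\qquad v(t)=\tfrac1{10}+4t.$$

For comparison, we use $\omega_0=w$, $\overline\omega(s,t)=\frac1{10}+4(s+t)$ and the most favorable value $\delta=0$ in the earlier equations. The root of (1.3) is then $0.85/(14-8\lambda)$, which is about $0.0607$ for the Secant method. The root of (1.4) is $17/120\approx0.1417$.

The choice $\tau=\sigma=1$ in (2.1) gives $R_\lambda\ge0.17$ for every $\lambda$. For $\lambda\ge3/5$, the choice $\tau=\sigma=3/5$ gives $R_\lambda\ge17/84\approx0.2024$.
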